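# Multi-Player Bandits: The Price of Faulty Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial multi-player bandits in which up to $f$ of the $K$ players may be shown false losses. The algorithm of Alatur, Levy and Krause learns from one coordinator, and its authors note that she is a single point of failure. We determine how far this weakness can be removed. With $N$ arms and $T\ge KN$ rounds, the regret is linear once $f\ge K/2$. For $f<K/2$ we prove a lower bound of order

$$\sqrt{\big(\min\{K,N-K\}+f^2/K\big)(N-K)\,T},$$

and we match it up to a factor of $\log T$ when the players can communicate. When they interact only through collisions, we still obtain regret $\tilde O(\sqrt T)$, with polynomial dependence on $K$ and $N$.

## 1 Introduction

In the multi-player bandit problem, $K$ players repeatedly choose among $N$ arms, and players who choose the same arm suffer the maximal loss. The model describes radios that share a set of channels. Alatur et al. (2019) treated adversarial losses by letting a coordinator learn from her own feedback and direct the others through collisions. Their regret is $\tilde O(K^{4/3}N^{2/3}T^{2/3})$.

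They close with two concerns: the exponent $2/3$, and the dependence on one player. The first has since been settled (Bubeck et al., 2020; Gan, 2026a). For the second they suggest rotating the coordinator. However, a radio that misjudges the channels then misleads the team whenever its turn comes.

In this work we allow an adversary to break the loss feedback of up to $f$ players during the game. Such faults are hard to detect. Two players can never measure the same arm in the same round, and losses in different rounds are unrelated, so no reading can be checked directly. Write $M=N-K$ and $m=\min\{K,M\}$. Our results are as follows.

- **Lower bounds (Theorem 3.1).** Even with free communication, the regret is $\Omega(\sqrt{(m+f^2/K)MT})$. It is at least $mT/2$ when $f\ge K/2$.
- **A matching algorithm (Theorem 4.1).** With communication, the first bound is attained up to a factor of $\log T$ for every $f<K/2$.
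- **No communication (Theorem 5.1).** Collisions and private coins suffice for regret $\tilde O((f+1)KN^2\sqrt T)$ for every $f<K/2$.

Two cases illustrate the rate. If $N\ge2K$, a bare majority of sound players attains the fault-free centralized rate $\sqrt{KNT}$, up to the logarithm, while one more fault makes the regret linear. If $N=K+1$, the rate is $(1+f/\sqrt K)\sqrt T$, so faults start to cost at $f\approx\sqrt K$.

Our lower bound breaks players just often enough to turn every informative reading into a fair coin. Our matching algorithm learns the best arms and the faulty set jointly. A false reading then does its damage along one direction that is known in advance, and a majority can audit that direction.

**Related Work.** Without faults, Bubeck et al. (2020) obtained $\tilde O(\sqrt T)$ regret for two players. Gan (2026a) obtained $\tilde O(K^{3/2}\sqrt{NT})$ for any $K$, even without collision information. Both assume that all feedback is correct. Selfish players and jammers have been studied for stochastic losses (Boursier and Perchet, 2020; Mahesh et al., 2022).

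Dishonest reports have been studied in models without collisions. Awerbuch and Kleinberg (2008) obtain sublinear regret for adversarial losses. Vial et al. (2021) and Mitra et al. (2022) treat stochastic losses. An error term proportional to the fraction of bad sources appears in Mitra et al. (2022), and earlier in learning from untrusted batches (Qiao and Valiant, 2018). There the sources have equal sample sizes. Our players can adaptively choose who takes the informative samples, which calls for a different attack.

Two of our devices come from other problems. Banning a source whose running score departs from the majority is used by Alistarh et al. (2018) in stochastic optimization. Loss-dependent moves that offset the cost of blocking appear in Gan (2026b), and our move resembles the resampling step of Geulen et al. (2010). To our knowledge, no regret bound was previously known for adversarial multi-player bandits with collisions and faulty feedback.

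## 2 Background and Setting

### 2.1 Background

We use $e^z\le1+z+z^2$ for $z\le1$, together with the following standard facts.

- **Ville.** A nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$.
- **Doob; Dubins and Savage (1965).** Let $X_n$ be a martingale with $X_0=0$, and let $V_n$ be the sum of its first $n$ conditional variances. Then $\mathbb E\max_{j\le n}|X_j|\le2\sqrt{\mathbb EV_n}$. Also, for $a,\kappa>0$,
$$\Pr[\exists n: X_n\ge a+\kappa V_n]\le 1/(1+a\kappa).$$
- **Dependent rounding (Gandhi et al., 2006).** Every $x\in[0,1]^N$ with $\sum_ix_i=K$ is the vector of marginals of a random $K$-set whose indicators have pairwise nonpositive covariances.

We write $[z]_c$ for $z$ clipped to $[-c,c]$.

### 2.2 K-Player Setting with Faults

There are $K$ ranked players and $N$ arms, with $2\le K<N$. The true losses $l^1,\dots,l^T\in[0,1]^N$ are fixed before the game. All players start *sound*. In round $t$:

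1. The adversary, who knows the entire past, may make more players permanently *faulty*, up to $f$ in total. He picks a reading vector $l^{t,k}\in[0,1]^N$ for each faulty player $k$. For a sound player, $l^{t,k}=l^t$.
2. Each player $k$ picks an arm $I_k^t$ or stays quiet.
3. A quiet or colliding player suffers loss $1$, and a colliding player learns that she collided. A player alone on arm $i$ suffers $l^t_i$ and sees $l^{t,k}_i$.

Faulty players still follow the protocol and detect collisions. Nobody is told who is faulty.

A *meta-arm* is a set of $K$ arms, which we identify with its indicator vector. Let $\mathcal M$ be the set of meta-arms, and let $I^*$ minimize $\sum_t\langle l^t,I\rangle$. The regret $R_T$ is the total true loss of all $K$ players minus $\sum_t\langle l^t,I^*\rangle$. For $f=0$ this is the game of Alatur et al. (2019).

**Further assumptions.** The players know $K,N,f,T$, and $T\ge KN$. Ranks can be computed by the procedure of Alatur et al., which uses only collisions. The true losses are oblivious because otherwise, without shared randomness, the regret can be linear even for $f=0$ (Bubeck et al., 2020).

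## 3 Lower Bounds

In this section the players may pool their feedback and their coins for free.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that every strategy has an adversary for which*

$$\mathbb E[R_T]\ge c\sqrt{(m+f^2/K)\,MT}.$$

*If $f\ge K/2$, there is also an adversary for which $\mathbb E[R_T]\ge mT/2$.*

*Proof.* **No sound majority.** Take meta-arms $I,I'$ with $|I\cap I'|=K-m$. Split the players into two groups of size at most $f$. One group always reads $\mathbf 1-I$ and the other always reads $\mathbf 1-I'$. Either vector may be the true loss, and the feedback is the same in both cases.

In each round at least $m$ players are not alone on an arm of $I\cap I'$. Each of them suffers loss $1$ in at least one of the two cases. Hence the two regrets sum to at least $mT$.

**The general bound.** The fault-free bound $\Omega(\sqrt{mMT})$ is standard, and we prove it in Appendix A.1. It suffices when $K\le M$, since then $f^2/K\le m$. So let $m=M<K$ and $f\ge1$. We show that $\mathbb E[R_T]\ge\frac f{64}\sqrt{mT/K}$.

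**The losses.** Let $\varepsilon=f/(16\sqrt{KmT})$. Give $K-m$ arms loss $0$, and split the other $2m$ arms into equal groups $A_+$ and $A_-$. Draw a uniform sign $\omega$. The losses on these groups are independent Bernoulli variables, with mean $(1-\varepsilon)/2$ on $A_\omega$ and $(1+\varepsilon)/2$ on $A_{-\omega}$.

Encode a reading $r\in\{0,1\}$ on $A_\pm$ by the sign $s=\pm(1-2r)$. A true reading has $\mathbb E[s\mid\omega]=\omega\varepsilon$.

**The attack.** First ignore the budget $f$. The adversary keeps a number $u_k$ for each player, initially $\bar u=1/(1+\varepsilon)$, and acts as follows.

- At the start, he breaks each player independently with probability $1-\bar u$.
- A faulty player reads $0$ on the zero arms. On the other arms she gets a fresh sign of mean $-\omega\varepsilon u_k/(1-u_k)$. This lies in $[-1,1]$ because $u_k\le\bar u$.
- When player $k$ reads a sign $s$, he computes $u'=u_k(1+\omega\varepsilon s)$. If $u'>\bar u$ and she is still sound, he breaks her with probability $1-\bar u/u'$. In every case he sets $u_k=\min\{u',\bar u\}$.

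We claim that, given $\omega$ and everything the team has seen, the players are sound independently with probabilities $u_k$. Suppose this holds before a round. Players who get readings are on distinct arms, so their signs are independent. Each sign has mean

$$u_k\,\omega\varepsilon-(1-u_k)\frac{\omega\varepsilon u_k}{1-u_k}=0 .$$

By Bayes' rule, the probability that $k$ is sound becomes $u'$, and the last step lowers it to $\min\{u',\bar u\}$. This proves the claim by induction. It also shows that all signs are fair coins, so the team's actions are independent of $\omega$.

**The number of faults.** Let $n_k$ be the number of signs that player $k$ reads, so that $\sum_kn_k\le2mT$. Let $X^k_t$ be the sum of her increments $\omega\varepsilon u_ks$ up to round $t$. This is a martingale, and $u_k$ is $\bar u+X^k$ reflected at $\bar u$. At the end of the game, therefore,

$$\bar u-u_k=\max_{0\le t\le T}X^k_t-X^k_T.$$

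By Doob's inequality and Cauchy–Schwarz, the expected number of faulty players is

$$\sum_k\mathbb E[1-u_k]\le\sum_k\big(\varepsilon+2\varepsilon\sqrt{\mathbb En_k}\big)\le\varepsilon\big(K+2\sqrt{2KmT}\big)\le f/4 .$$

The real adversary follows the attack, but refuses to break more than $f$ players. By Markov's inequality, the two games coincide with probability at least $3/4$.

**The regret.** Let $I_\pm$ consist of $A_\pm$ and the zero arms. Let $e^t_\pm$ be the number of players not alone on an arm of $I_\pm$ in round $t$, capped at $m$. As in the first part, $e^t_++e^t_-\ge m$. So $\mathbb E\sum_te^t_\omega$ is at least $mT/2$ without the budget, and at least $mT/4$ in the real game.

The mean loss of round $t$ exceeds that of $I_\omega$ by at least $\varepsilon e^t_\omega$. Thus $\mathbb E[R_T]\ge\varepsilon mT/4$, as required. Averaging gives one fixed sequence of true losses with the same bound. ∎

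## 4 The Idealized Setting with Communication

We now match Theorem 3.1 for players who can communicate freely. We take $1\le f<K/2$, since the fault-free case is known.

**Estimates.** Given marginals $x^t$, the team draws a meta-arm by dependent rounding and assigns its arms by a uniform random permutation. Player $k$ forms the estimate

$$\tilde l^{t,k}_i=K\,l^{t,k}_i\,\mathbb I\{I^t_k=i\}/x^t_i.$$

Let $\mathbb E_t$ condition on everything before this draw, including the adversary's move. Let $\|v\|_t^2=\sum_iv_i^2/x_i^t$. For $v\in\mathbb R^N$ and $F\subseteq[K]$,

$$\mathbb E_t\tilde l^{t,k}=l^{t,k},\qquad \mathbb E_t\langle\tilde l^{t,k},v\rangle^2\le K\|v\|_t^2,\qquad \mathrm{Var}_t\sum_{k\in F}\langle\tilde l^{t,k},v\rangle\le4|F|K\|v\|_t^2. \tag{1}$$

The first two statements are immediate, and the third is proved in Appendix A.2. Also,

$$\|I-x^t\|_t^2=\sum_{i\in I}(1/x^t_i-1),\quad\text{which has mean } M \text{ if } I \text{ has marginals } x^t. \tag{2}$$

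**Hypotheses.** A hypothesis $h=(F,I)$ consists of a set $F$ of $f$ players and a meta-arm $I$. Let $\mathcal H$ be the set of hypotheses. Let $I^\circ$ be $I$ if $K\le M$ and its complement otherwise, so that $|I^\circ|=m$.

For a distribution $p$ on $\mathcal H$, put $x_i(p)=\Pr_p[i\in I]$ and $y_{ki}(p)=\Pr_p[k\in F,\ i\in I^\circ]$. Our regularizer is

$$\Psi(p)=\frac1\beta\sum_hp_h\log p_h+\frac1\alpha\sum_{k,i}y_{ki}\log y_{ki}+\frac1\eta\sum_i\big[(1-x_i)\log(1-x_i)-\log x_i\big].$$

The last sum is a hybrid regularizer for semi-bandits, in the style of Zimmert et al. (2019). The first controls the sampling noise of the suspected players. The middle one controls their means, which may be strongly correlated.

With $G^t(F,I)=\sum_{k\in F}\langle\tilde l^{t,k},I-x^t\rangle$, the gain of a hypothesis is

$$g^t(F,I)=\underbrace{\sum_{k=1}^K\langle\tilde l^{t,k},x^t-I\rangle+\gamma\|I-x^t\|_t^2}_{a^t(I)}+\big[G^t(F,I)\big]_{1/(2\beta)} .$$

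Apart from the clipping and an exploration bonus as in Auer et al. (2002), this is the regret against $I$ reported by the players outside $F$. We set

$$\alpha=\frac1{\sqrt T},\qquad\beta=\frac14\sqrt{\frac{f+m}{fKMT}},\qquad\gamma=8\beta fK,\qquad\eta=\frac1{2K}\sqrt{\frac M{mT}},$$

and $\Lambda=3\log T$, $\sigma=\sqrt{KMT}$, $w=(2+\Lambda)\sigma$. Since $K\ge3$, $T\ge KN$, $f(f+m)\le\frac34K^2$ and $m^2\le KM$, we have

$$\beta fm\le\tfrac14,\qquad \gamma^2M\le3K\le K^2,\qquad\eta\gamma\le\eta K\le\tfrac12. \tag{3}$$

> **Algorithm 1: Audited metaplayer.** Initially nobody is banned and all $Z_{jk}=0$. In round $t$:
>
> 1. Let $\mathcal P_t$ be the set of distributions on hypotheses whose $F$ contains all banned players.
> 2. Let $p^t$ maximize $\sum_{s<t}\langle g^s,p\rangle-\Psi(p)$ over $\mathcal P_t$. Play with marginals $x^t=x(p^t)$.
> 3. Put $v^{t,k}=\mathbb E_{(F,I)\sim p^t}[\mathbb I\{k\in F\}(I-x^t)]$. For all $j,k$, add $[\langle\tilde l^{t,j},v^{t,k}\rangle]_\sigma$ to $Z_{jk}$.
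> 4. Ban $k$ if $Z_{kk}>Z_{jk}+2w$ for at least $f+1$ players $j$. Stop banning after $f$ bans.

A banned player continues to play the arms assigned to her.

**Theorem 4.1.** *For $1\le f<K/2$, Algorithm 1 satisfies*

$$\mathbb E[R_T]=O\Big(\sqrt{(m+f^2/K)\,MT}\,\log T\Big).$$

Call round $t$ *accurate* if, after it,

$$\Big|Z_{jk}-\sum_{s\le t}\langle l^{s,j},v^{s,k}\rangle\Big|\le w\qquad\text{for all } j,k.$$

Let the stopping time $\theta$ be the first inaccurate round, or $T$ if there is none.

**Lemma 4.2.** *We have $\Pr[\theta<T]\le1/T$. Only faulty players are banned before round $\theta$, and*

$$\sum_{t\le\theta}\sum_k\langle l^{t,k},v^{t,k}\rangle\le f(4w+2m).$$

*Proof.* Jensen's inequality and (2) give $\|v^{t,k}\|_t^2\le M$. By (1), the variable $\Delta=\langle\tilde l^{t,j},v^{t,k}\rangle$ has $\mathbb E_t\Delta^2\le\sigma^2/T$. Since $|[\Delta]_\sigma-\Delta|\le\Delta^2/\sigma$,

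$$\mathbb E_t\exp(\pm[\Delta]_\sigma/\sigma)\le\exp(\pm\mathbb E_t\Delta/\sigma+2/T).$$

By Ville's inequality, an inaccurate round occurs with probability at most $2K^2e^{-\Lambda}\le1/T$.

After an accurate round, sound players $j,k$ have $Z_{kk}\le Z_{jk}+2w$. So a sound player is not banned. If instead $\sum_{s\le t}\langle l^{s,k}-l^s,v^{s,k}\rangle>4w$, then $Z_{kk}>Z_{jk}+2w$ for every sound $j$. There are at least $K-f\ge f+1$ such players, so $k$ is banned.

Once $k$ is banned, $v^{t,k}=\mathbb E_{p^t}[I-x^t]=0$. A single round adds at most $\|v^{t,k}\|_1\le2m$. Hence $\sum_{t\le\theta}\langle l^{t,k}-l^t,v^{t,k}\rangle$ is at most $4w+2m$ for each faulty player, and it is $0$ for the others. Finally, $\sum_kv^{t,k}=f\,\mathbb E_{p^t}[I-x^t]=0$, so the terms containing $l^t$ cancel. ∎

Next, split the gain as $g^t=a^t+\mu^t+\zeta^t$, where $\mu^t=\mathbb E_tG^t$. Let $x^\circ$ be the marginals of $I^\circ$ under $p^t$. Then

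$$\mu^t(F,I)=\pm\sum_{k\in F}\sum_{i\in I^\circ}\big(l^{t,k}_i-\langle l^{t,k},x^\circ\rangle/m\big), \tag{4}$$

where the sign is $+$ exactly when $K\le M$. Every summand lies in $[-1,1]$, so $|\mu^t|\le fm\le1/(4\beta)$.

Write $\xi=G^t-\mu^t$. Then $|\zeta^t|\le|\xi|$ and $|\zeta^t-\xi|\le(|\xi|-\frac1{4\beta})_+\le\beta\xi^2$. By (1),

$$|\zeta^t|\le1/\beta,\qquad|\mathbb E_t\zeta^t|\le\tfrac\gamma2\|I-x^t\|_t^2,\qquad\beta\,\mathbb E_t(\zeta^t)^2\le\tfrac\gamma2\|I-x^t\|_t^2. \tag{5}$$

Let $F^*$ be a set of $f$ players containing everyone who ever becomes faulty. Let $p^*$ be the distribution of $(F^*,I)$, where $I=I^*$ with probability $1-1/T$ and is uniform otherwise. The set $F^*$ is random, but $x^*=x(p^*)$ is not. By Lemma 4.2, $p^*\in\mathcal P_\theta$.

**Lemma 4.3.**

$$\mathbb E\sum_{t\le\theta}\langle g^t,p^*-p^t\rangle\le\Lambda\Big(\frac{f+m}\beta+\frac{fm}\alpha+\frac M\eta\Big)+T\Big(\frac{\gamma M}2+\alpha fm+8\eta K^2m\Big).$$

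The proof charges $\zeta^t$, $\mu^t$ and $a^t$ to the three parts of $\Psi$, respectively. It is given in Appendix A.3.

*Proof of Theorem 4.1.* We have $\langle a^t,p^t\rangle=\gamma M$ and $\langle\mu^t,p^t\rangle=\sum_k\langle l^{t,k},v^{t,k}\rangle$. By (2), (5) and Lemma 4.2,

$$\mathbb E\sum_{t\le\theta}\langle g^t,p^t\rangle\le\tfrac32\gamma MT+f(4w+2m). \tag{6}$$

For the comparator we need a bound that holds for all $F$ at once. By (5), for each fixed hypothesis the process $\exp(-\beta\sum_{s\le t}(\zeta^s+\gamma\|I-x^s\|_s^2))$ is a supermartingale. Summing over $\mathcal H$ and applying Jensen's inequality gives

$$\mathbb E\min_{(F,I)}\sum_{t\le\theta}\big(\zeta^t(F,I)+\gamma\|I-x^t\|_t^2\big)\ge-\frac{\log|\mathcal H|}\beta\ge-\frac{(f+m)\Lambda}\beta .$$

The rest of $\langle g^t,p^*\rangle$ equals

$$\sum_k\langle\tilde l^{t,k},x^t-x^*\rangle-\sum_{k\in F^*}\langle l^{t,k},x^t-x^*\rangle.$$

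The first sum does not involve $F^*$, so in expectation we may replace $\tilde l^{t,k}$ by $l^{t,k}$. Players outside $F^*$ always read $l^t$. Therefore

$$\mathbb E\sum_{t\le\theta}\langle g^t,p^*\rangle\ge(K-f)\,\mathbb E\sum_{t\le\theta}\langle l^t,x^t-x^*\rangle-\frac{(f+m)\Lambda}\beta. \tag{7}$$

Combining (6), (7) and Lemma 4.3, and substituting the parameters, we get

$$(K-f)\,\mathbb E\sum_{t\le\theta}\langle l^t,x^t-x^*\rangle\le O(\Lambda)\Big(\sqrt{f(f+m)KMT}+fm\sqrt T+K\sqrt{mMT}\Big).$$

Each term in the last bracket is at most $K\sqrt{(m+f^2/K)MT}$, and $K-f\ge K/2$. Replacing $x^*$ by $I^*$ costs at most $m$. The rounds after $\theta$ cost at most $mT\Pr[\theta<T]\le m$. ∎

## 5 Faulty Feedback without Communication

We return to the game of Section 2.2, with collisions and private coins only. Like Alatur et al. (2019), we use a coordinator and blocks with Coordinate and Play phases. We add two ideas.

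**Replacement by vote.** Every player estimates the team's regret from her own readings. The coordinator is replaced when $f+1$ players object. We call the blocks under one coordinator a *term*.

**One move within each block.** We use blocks of length about $\sqrt T$. Freezing the distribution for so long has a cost that is quadratic in the block's total loss. We recover that cost with a single loss-dependent move at a random time.

Let $\tau=\lceil\sqrt T\rceil$, $\lambda=K/N$ and $\rho=1/(224K\tau)$. Appendix A.4 shows that in a scheduled phase of $n_0=\Theta(KN\log^2T)$ rounds, with $n_0\ge KN$, the coordinator can announce the following by collisions.

- She can announce an approximation $P$ of her distribution $p$ on $\mathcal M$. It satisfies $P\ge(1-1/\tau)p$, and its marginals satisfy $x_i\ge K/(4\tau N)$.
- She can announce a fresh *seed*. For each round it specifies a meta-arm with the required distribution, and a uniform cyclic assignment of its arms to the players. These choices are pairwise independent across rounds.

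A block has $n_0$ opening rounds, then rounds numbered $1,\dots,\tau$, then $2n_0$ closing rounds. Let $\bar x^t$ be the marginals used in Play round $t$. Summing over the Play rounds of a block, player $k$ computes

$$\tilde C^k=\sum_tK\,l^{t,k}_{I^t_k},\qquad\tilde D^k_i=\sum_tK\,l^{t,k}_i\,\mathbb I\{I^t_k=i\}/\bar x^t_i .$$

These estimate $C=\sum_t\langle l^t,\bar x^t\rangle$ and $D_i=\sum_tl^t_i$. Below, sums over $b$ range over the completed blocks of the current term. The threshold $R$ is fixed in the proof.

> **Algorithm 2: One block with coordinator $c$.**
>
> 1. *Coordinate.* She sets $p(I)\propto\exp\big(-\rho\sum_b\sum_{i\in I}(\tilde D^c_{b,i}-3\lambda/x_{b,i})\big)$. She draws $U$ uniformly from $[\tau]$. Independently, she draws $V$, which equals $\tau$ with probability $1/2$ and is otherwise uniform on $[\tau]$. She announces $P,U,V$ and a seed.
> 2. *Play* from $P$ in rounds $1,\dots,U$.
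> 3. *Coordinate.* Let $r$ be her reading in round $U$. With probability $1-r$, let $J$ be that round's meta-arm. Otherwise draw $J$ afresh from $P$. In the next $n_0$ rounds she announces $J$ and a second seed, drawn after $J$.
> 4. *Play* in the remaining rounds $t\le\tau$, from $\frac12(P+\delta_J)$ if $t\le V$ and from $P$ otherwise.
> 5. *Vote* in the last $n_0$ rounds. Player $k$ objects if
> $$A^k:=\max_I\sum_b\Big(\tilde C^k_b-\sum_{i\in I}(\tilde D^k_{b,i}-\lambda/x_{b,i})\Big)>R.$$
> If at least $f+1$ players object, the next player in cyclic order starts a new term.

**Theorem 5.1.** *For $f<K/2$, Algorithm 2 satisfies*

$$\mathbb E[R_T]=O\big((f+1)KN^2\sqrt T\log^2T\big).$$

We may assume $n_0\le\tau$, since otherwise the bound $R_T\le KT$ suffices. In the analysis, $\tilde C^k$ and $\tilde D^k$ denote the values computed from the *true* losses. For a sound player these are her actual values.

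For a given term, let $\Gamma$ be the sum, over all $k$ and all pairs $(k,i)$ respectively, of

$$\max_{n\ge0}\Big|\sum_{b\le n}(\tilde C^k_b-C_b)\Big|\qquad\text{and}\qquad\max_{n\ge0}\Big(\Big|\sum_{b\le n}(\tilde D^k_{b,i}-D_{b,i})\Big|-\sum_{b\le n}\frac\lambda{x_{b,i}}\Big).$$

**Lemma 5.2.** *Given the history at the start of any term,*

$$\mathbb E\,\Gamma\le\bar\Gamma:=2K^2\sqrt T+4KN^2\tau\log(1+4T).$$

*Proof.* Each seed is drawn after its rounds and their distributions have been fixed. Hence the per-round estimation errors are centered and uncorrelated, whatever the faulty players read. Since $\bar x^t\ge x/2$, for every set $S$ of arms we have, given the start of the block,

$$\mathbb E(\tilde C^k-C)^2\le K^2\tau,\qquad\mathbb E\langle\tilde D^k-D,S\rangle^2\le2K\tau\sum_{i\in S}1/x_i. \tag{8}$$

By Doob's inequality, each maximum of the first kind has mean at most $2K\sqrt T$.

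Each maximum of the second kind is at most $8\tau NT$. By the Dubins–Savage inequality with $\kappa=1/(2N\tau)$, it exceeds $a$ with probability at most $2/(1+a\kappa)$. Integrating over $a$ bounds its mean by $4N\tau\log(1+4T)$. ∎

**Lemma 5.3.** *Suppose a term is run with true readings for its coordinator $c$, and is never ended by a vote. Put*

$$z_b(I)=C_b-\sum_{i\in I}(\tilde D^c_{b,i}-3\lambda/x_{b,i}).$$

*There is $R_0=O(Kn_0\tau)$ such that, with probability at least $7/8$, we have $\sum_{b\le n}z_b(I)\le R_0$ for all $n$ and $I$.*

*Proof.* Condition on the start of a block. Let $\Sigma$ be the covariance matrix of $I\sim P$, and write $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$. Let $L_t=l^1+\dots+l^t$ in the block's numbering, and let $Q=\mathbb E\|L_V\|_\Sigma^2$. By the choice of $V$, both $\|L_\tau\|_\Sigma^2$ and $\mathbb E\|L_U\|_\Sigma^2$ are at most $2Q$.

Given $U=u$, the meta-arm $J$ has distribution

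$$P(J)\big(1-\langle l^u,J-x\rangle/K\big)\le2P(J).$$

Hence $\mathbb E[J-x\mid U=u]=-\Sigma l^u/K$. For $X_0=\frac12\sum_{U<t\le V}\langle l^t,J-x\rangle$, this gives

$$\mathbb EX_0=-\frac1{2K\tau}\,\mathbb E\sum_{u<t\le V}\langle l^u,\Sigma l^t\rangle=-\frac{Q-\mathbb E\sum_{t\le V}\|l^t\|_\Sigma^2}{4K\tau}\le-\frac Q{4K\tau}+\frac K4,$$

$$\mathbb EX_0^2\le\tfrac12\,\mathbb E\|L_V-L_U\|_\Sigma^2\le3Q .$$

Step 3 removes at most $n_0$ rounds from play. So $X=C-\langle D,x\rangle$ satisfies $|X-X_0|\le Kn_0$, and $\|D-L_\tau\|_\Sigma\le Kn_0$. Now write

$$z(I)=X+\langle D,x-I\rangle-\langle\tilde D^c-D,I\rangle+B(I),\qquad B(I)=3\lambda\sum_{i\in I}1/x_i\le12K\tau.$$

We average each summand over the block and over an independent $I\sim p$. Using (8) and $P\ge(1-1/\tau)p\ge p/2$, we obtain these upper bounds.

| Summand | Mean | Second moment |
|---|---|---|
| $X$ | $-Q/(4K\tau)+2Kn_0$ | $6Q+2K^2n_0^2$ |
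| $\langle D,x-I\rangle$ | $K$ | $8Q+4K^2n_0^2$ |
| $-\langle\tilde D^c-D,I\rangle$ | $0$ | $4KN\tau$ |
| $B(I)$ | $6K$ | $72K^2\tau$ |

Also, $z\le C+B\le13K\tau\le1/\rho$. Therefore

$$\mathbb Ee^{\rho z}\le1+\rho\Big(-\frac Q{4K\tau}+O(Kn_0)\Big)+\rho^2\big(56Q+O(K^2n_0\tau)\big)=1+O(\rho Kn_0),$$

because our choice of $\rho$ cancels the terms in $Q$.

The left side is the expected growth factor of $W_n=|\mathcal M|^{-1}\sum_I\exp(\rho\sum_{b\le n}z_b(I))$. There are at most $\tau$ blocks. Ville's inequality now gives the claim, with $R_0=\rho^{-1}\log(8|\mathcal M|)+O(Kn_0\tau)=O(Kn_0\tau)$. ∎

*Proof of Theorem 5.1.* Set $R=R_0+16\bar\Gamma=O(KN^2\sqrt T\log^2T)$.

**Every term has small regret.** If a term survives a vote, some sound player $k$ has $A^k\le R$. By the definition of $\Gamma$, this implies $\sum_b(C_b-\langle D_b,I^*\rangle)\le R+\Gamma$. The last block of the term adds at most $K\tau$.

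**There are few terms.** While the coordinator is sound, her term agrees with the process of Lemma 5.3. During that time every sound player has

$$A^k\le\max_I\sum_bz_b(I)+2\Gamma.$$

Ending a term requires a sound objector. By Lemma 5.3 and Markov's inequality, a term therefore ends with a sound coordinator with conditional probability at most $1/8+1/8$.

Suppose $n$ terms are started. Of the first $n-1$, at most $(n-1)/2+f$ belong to players who ever become faulty. Hence $(\mathbb En-1)/2-f\le\mathbb En/4$, which gives $\mathbb En\le4f+2$.

**Total.** The Play rounds have no collisions, and their expected loss is the expected sum of $C_b$ over all blocks. Their expected regret is thus at most $(4f+2)(R+\bar\Gamma+K\tau)$. All other rounds, including an incomplete last block, cost $O(Kn_0\tau)$. ∎

## 6 Discussion and Conclusions

We have shown that both concerns of Alatur et al. (2019) can be met together. Regret $\tilde O(\sqrt T)$ is attainable without communication exactly when fewer than half of the players can be given false feedback. With communication, the minimax regret is $\sqrt{(m+f^2/K)MT}$ up to a logarithmic factor.

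Three questions remain. Theorem 5.1 does not match the lower bound in its dependence on $K$ and $N$. Algorithm 1 keeps exponentially many hypotheses, and we do not know an efficient version. Finally, our attack chooses its victims during play. If the faulty set must be fixed in advance, the threshold $K/2$ and the rate for $N\ge2K$ are unchanged, but we do not know the rate when almost all arms are occupied.

## References

- P. Alatur, K. Y. Levy, A. Krause. Multi-player bandits: the adversarial case. arXiv:1902.08036, 2019.
- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
- J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. Math. Oper. Res., 2014.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- B. Awerbuch, R. Kleinberg. Competitive collaborative learning. J. Comput. Syst. Sci., 2008.
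- E. Boursier, V. Perchet. Selfish robustness and equilibria in multi-player bandits. COLT, 2020.
- S. Bubeck, Y. Li, Y. Peres, M. Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. COLT, 2020.
- L. Dubins, L. Savage. A Tchebycheff-like inequality for stochastic processes. PNAS, 1965.
- C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026a.
- C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026b.
- R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. J. ACM, 2006.
- S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
- W. Hoeffding. A combinatorial central limit theorem. Ann. Math. Statist., 1951.
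- S. Mahesh, A. Rangi, H. Xu, L. Tran-Thanh. Multi-player bandits robust to adversarial collisions. arXiv:2211.07817, 2022.
- A. Mitra, A. Adibi, G. Pappas, H. Hassani. Collaborative linear bandits with adversarial agents: near-optimal regret bounds. NeurIPS, 2022.
- M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. ITCS, 2018.
- D. Vial, S. Shakkottai, R. Srikant. Robust multi-agent multi-armed bandits. MobiHoc, 2021.
- J. Zimmert, H. Luo, C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.

## A Appendix

### A.1 The fault-free lower bound (Theorem 3.1)

These arguments are standard (see Audibert et al., 2014).

**Case $K>M$.** Let all losses be independent fair coins. The team's expected loss is at least $KT/2$. Form $m$ disjoint pairs of arms. The better arm of each pair, together with the other $K-m$ arms, has expected loss $KT/2-\Omega(m\sqrt T)$.

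**Case $K\le M$.** Make each arm *good* independently with probability $K/N\le1/2$. Losses are Bernoulli, with mean $1/2-\epsilon$ on good arms and $1/2$ on the others, where $\epsilon=\frac1{20}\sqrt{N/(KT)}$. If $Y$ arms are good, then

$$\mathbb E\min\{K,Y\}\ge K\,\mathbb E[1-(1-1/K)^Y]\ge(1-1/e)K.$$

Let $n_i$ count the collision-free plays of arm $i$. The divergence between the team's views when $i$ is bad and when it is good is at most $4\epsilon^2\,\mathbb E[n_i\mid i\text{ bad}]\le8\epsilon^2\,\mathbb En_i$. By Pinsker's inequality,

$$\mathbb E[n_i\mid i\text{ good}]\le\mathbb En_i+2\epsilon T\sqrt{\mathbb En_i}.$$

So the expected number of plays of good arms is at most $\frac KN(KT+2\epsilon T\sqrt{NKT})\le0.6KT$. The regret is at least $0.03\,\epsilon KT=\Omega(\sqrt{KNT})$.

### A.2 The variance bound in (1)

For any array $c_{ki}$, put $q=\sum_{k,i}(x_i/K)c_{ki}^2=\sum_k\mathbb Ec_{k,I_k}^2$. It suffices to show that $\mathrm{Var}\sum_kc_{k,I_k}\le4q$.

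Condition on the meta-arm $S$. By the variance formula for permutation statistics (Hoeffding, 1951), the conditional variance is $1/(K-1)$ times the sum of squares of the doubly centered array $(c_{ki})_{k\in[K],i\in S}$. Centering does not increase the sum of squares. So the mean conditional variance is at most $qK/(K-1)\le2q$.

The conditional mean is $\sum_{i\in S}\bar c_i$, where $\bar c_i=\frac1K\sum_kc_{ki}$. The covariance matrix of $S$ has zero row sums and nonpositive off-diagonal entries, so it is dominated by twice its diagonal. The variance of the conditional mean is therefore at most $2\sum_ix_i\bar c_i^2\le2q$.

### A.3 Analysis of the regularizer (Lemma 4.3)

The entropy term puts $p^t$ in the relative interior of $\mathcal P_t$. We omit coordinates that vanish on all of $\mathcal P_t$. By induction, the term $-\log x_i$ keeps $x^t$ bounded away from zero, so all variables below are bounded.

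Let $D_\Psi$ be the Bregman divergence of $\Psi$, and put

$$S_t=\sup_{p\in\mathcal P_t}\big\{\langle g^t,p-p^t\rangle-D_\Psi(p,p^t)\big\}.$$

The objective $\Theta_t$ in step 2 satisfies $\Theta_t(p)=\Theta_t(p^t)-D_\Psi(p,p^t)$ on $\mathcal P_t$. Thus $\Theta_{t+1}(p)\le\Theta_t(p^t)+\langle g^t,p^t\rangle+S_t$ on $\mathcal P_t$. The sets $\mathcal P_t$ shrink and $p^*\in\mathcal P_\theta$, so

$$\sum_{t\le\theta}\langle g^t,p^*-p^t\rangle\le\Psi(p^*)-\Psi(p^1)+\sum_{t\le\theta}S_t .$$

**Range.** The three sums of the form $\sum u\log u$ are nonpositive. They are at least $-(f+m)\log N$, $-fm\log(KN)$ and $-M\log N$, respectively. The sum $-\sum_i\log x_i$ is nonnegative, and at $p^*$ it is at most $M\log(NT)+1$. Since $T\ge KN$, this gives the first bracket of the lemma.

**Stability.** Let $d_1$ and $d_2$ be the Bregman divergences of $u\log u$ and $-\log u$. Maximizing over $u'$ shows that

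$$z(u'-u)-d_1(u',u)\le u(e^z-1-z)\le uz^2\qquad(z\le1), \tag{9}$$

$$z(u'-u)-d_2(u',u)\le-uz-\log(1-uz)\le(uz)^2\qquad(uz\le1/2). \tag{10}$$

The divergence $D_\Psi$ is a weighted sum of such terms. We may therefore treat the three parts of $g^t$ separately.

- *The part $\zeta^t$.* Apply (9) to the coordinates $p_h$. By (2) and (5), the expected contribution is at most $\beta\sum_hp^t_h\,\mathbb E_t\zeta^t(h)^2\le\gamma M/2$.
- *The part $\mu^t$.* By (4), $\langle\mu^t,p\rangle$ is linear in $y(p)$, with coefficients in $[-1,1]$. By (9), it contributes at most $\alpha\sum_{k,i}y_{ki}=\alpha fm$.
- *The part $a^t$.* By (2), $\langle a^t,p\rangle$ is affine in $x(p)$, with coefficients $c_i=\gamma(1/x_i-1)-\sum_k\tilde l^{t,k}_i$, where $x=x^t$. If $x_i\le1/2$, apply (10) to $x_i$, using $\eta x_ic_i\le\eta\gamma\le1/2$. Otherwise apply (9) to $1-x_i$, using $-\eta c_i\le2\eta K\le1$. In both cases arm $i$ contributes at most $4\eta(1-x_i)x_i^2c_i^2$.

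In the last part, $x_i^2c_i^2\le K^2\,\mathbb I\{i\text{ is played}\}+\gamma^2$. Also, $\sum_ix_i(1-x_i)\le m$ and $\sum_i(1-x_i)=M$. By (3), its expected total is at most $4\eta(K^2m+\gamma^2M)\le8\eta K^2m$. Adding the three parts and summing over $t$ gives the second bracket of the lemma. ∎
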